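\documentclass[3p,authoryear,square]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\vp}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\begin{document}

\begin{frontmatter}
\title{\bf Stochastic differential games with separate dynamics and hard state constraints: almost everywhere existence of the value and Isaacs equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

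\begin{abstract}
We study a discounted zero-sum game in which each player steers his own time-homogeneous diffusion and must keep it in a given compact set, without reflection. The two noises are independent, controls are relaxed, and strategies are revised on time grids. We assume no regularity of the sets, no inward pointing condition and no ellipticity. The game has a value for every feasible initial state of one player and almost every initial state of the other in the open set where his minimal cost is locally bounded. An example shows that exceptional states occur. For compact action sets, viable constraints and a running payoff, the value is, almost everywhere in the interior, both the Perron solution of the constrained Isaacs equation and the limit of penalized Neumann problems. For Brownian noise, smooth domains and power Hamiltonians with exponents in $(1,2]$, the value exists at every interior point. It is then the unique solution of a nonconvex Lasry--Lions problem with boundary values $-\infty$ and $+\infty$.
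\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper deals with two-player zero-sum stochastic differential games under hard state constraints. A constraint is hard if the player has to keep his state in a prescribed set by his own control, at all times and with probability one. No reflecting term pushes the state back. Our players have separate, time-homogeneous dynamics with independent noises, and they interact through the payoff. We ask whether such a game has a value, and how this value is determined by the Isaacs equation.

Without constraints, the existence of the value is due to \citet{FS}, and \citet{BL} treated recursive costs. \citet{XT} confined the state to a $C^2$ domain by reflection, put a cost on the boundary local time, and studied the resulting Isaacs equation with a Neumann condition. \citet{BLL} have recently considered reflected games with random coefficients. In these reflected models every control remains admissible, since the boundary enforces the constraint.

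The motivation given by \citet{XT} is pursuit and evasion in a region, where the players themselves have to respect the boundary. For deterministic games of this kind the value was obtained by \citet{CQS}, \citet{BCQ} and \citet{BQV}. These works use inward pointing conditions, under which a nearly admissible trajectory can be corrected non-anticipatively. For a single controller, the theory begun by \citet{Soner} was carried over to diffusions by \citet{LL}, \citet{Kat}, \citet{IL} and \citet{BN}; see also \citet{DE}. We know of no general theorem on the value of a stochastic game with hard constraints on both players. Even for deterministic games we know of none for arbitrary compact constraint sets and dynamics without controllability.

The states of players I and II follow
\begin{equation*}
\begin{cases}
\dif X_t=b_1(X_t,a^1_t)\dif t+\sigma_1(X_t,a^1_t)\dif B^1_t,& X_0=x,\quad X_t\in K_1\ \text{for all }t\ge0,\\
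\dif Y_t=b_2(Y_t,a^2_t)\dif t+\sigma_2(Y_t,a^2_t)\dif B^2_t,& Y_0=y,\quad Y_t\in K_2\ \text{for all }t\ge0,
\end{cases}
\end{equation*}
in the relaxed weak sense, where $K_1,K_2$ are arbitrary compact sets. Player I maximizes, and player II minimizes,
\[
J=\E\Big[G(X,Y)-\int_0^\infty\me^{-\rho t}c_1(X_t,a^1_t)\dif t+\int_0^\infty\me^{-\rho t}c_2(Y_t,a^2_t)\dif t\Big].
\]
Either $G=\int_0^\infty\me^{-\rho t}g(X_t,Y_t)\dif t$, in which case we allow unbounded drifts with superlinear costs, or the action sets are compact and $G$ is any bounded uniformly continuous functional of the paths. Each player revises his control on a time grid of his choice.

Let $\psi_i$ be the least cost at which player $i$, playing alone, can obey his constraint. Our main result, Theorem~\ref{thm:value}, states that the game has a value for every $y$ with $\psi_2(y)<\infty$ and almost every $x$ near which $\psi_1$ is bounded. For compact action sets, this means almost every $x$ in the interior of the viability kernel. Corollary~\ref{cor:capture} deduces a value for capture games with compact action sets, for almost every such $x$ and all but countably many capture radii. The word ``almost'' cannot be removed: Proposition~\ref{pro:example} gives an interior point at which there is no value, although the players may randomize.

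The other two results concern the Isaacs equation for a running payoff $g$. Suppose first that the action sets are compact and the constraints are viable. By Theorem~\ref{thm:neumann}, almost everywhere in the interior the value is the supremum of the constrained subsolutions and the infimum of the constrained supersolutions. It is also the limit of Neumann problems of the type considered by \citet{XT}, when the prices that the two players pay for violating their constraints tend to infinity at arbitrary relative rates. Suppose next that the noise is Brownian and the costs are powers. The equation is then
\begin{equation}\label{eq:LLI}
\begin{cases}
\rho u-\Delta u-|\nabla_xu|^{p_1}+|\nabla_yu|^{p_2}=g&\text{in }\cO_1\times\cO_2,\\
u\to-\infty&\text{as }x\to\partial\cO_1,\text{ locally uniformly in }y\in\cO_2,\\
u\to+\infty&\text{as }y\to\partial\cO_2,\text{ locally uniformly in }x\in\cO_1.
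\end{cases}
\end{equation}
For smooth bounded domains, $p_1,p_2\in(1,2]$ and H\"older continuous $g$, Theorem~\ref{thm:LL} shows that \eqref{eq:LLI} has exactly one classical solution, which is the value at every point. Nothing is prescribed on $\partial\cO_1\times\partial\cO_2$. The one-player uniqueness proof of \citet{LL} uses the convexity of the Hamiltonian, whereas ours is neither convex nor coercive.

Let us describe the method. We let the players move alternately for periods of length $h$, with II moving first. Player I can use his optimal strategy from this alternating game in the true game, provided that he starts it $h$ units of time late. A delayed trajectory obeys the constraint exactly, so it never has to be corrected. The main effect of the delay is that I starts from $X_h$ instead of $x$. At almost every $x$ this does not matter in the limit, however irregular the value is. Games with an information lag, and their comparison by delays, go back to \citet{VL}, who used continuous dependence on the initial state. Hard constraints destroy that continuity, and we show that measurability is enough. The same argument gives uniqueness for \eqref{eq:LLI}. It needs separate dynamics and independent noises, and we do not treat the coupled dynamics or recursive costs of \citet{XT}.

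Section~\ref{sec:pre} collects notation and facts about one player. Section~\ref{sec:alt} solves the alternating games. Section~\ref{sec:game} formulates the differential game, proves the existence of the value and gives the counterexample. Section~\ref{sec:pde} treats the Isaacs equations. The proofs of some auxiliary results are in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}

Fix $\rho>0$. For $i=1,2$ we are given a compact set $K_i\subset\R^{n_i}$, a nonempty closed subset $A_i$ of a Euclidean space, and continuous functions $b_i,\sigma_i,c_i$ on $\R^{n_i}\times A_i$ with values in $\R^{n_i}$, $\R^{n_i\times l_i}$ and $[0,\infty)$. We omit $i$ when only one player is involved. For both players we assume the following.
\begin{itemize}
\item[(H1)] For each $a\in A$, the maps $b(\cdot,a)$ and $\sigma(\cdot,a)$ are Lipschitz. The function $\sigma$ is bounded on $K\times A$. If $A$ is unbounded, then $c(x,a)/(1+|b(x,a)|)\to\infty$ as $|a|\to\infty$, uniformly in $x\in K$.
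\end{itemize}
Thus for each $\kappa>0$ there is $C_\kappa$ with
\begin{equation}\label{eq:growth}
|b|\le\kappa c+C_\kappa\quad\text{on }K\times A.
\end{equation}
We put $\cL^af=\frac12\mathrm{Tr}\{\sigma\sigma^*(x,a)D^2f\}+\langle b(x,a),\nabla f\rangle$.

For $t\in[0,\infty]$, a \emph{trajectory} of length $t$ is a pair $\xi=(X,m)$. Here $X$ is a continuous $K$-valued path of duration $t$, and $m=m_s(\dif a)\dif s$ with probability measures $m_s$ on $A$. Trajectories form a Polish space $\Omega^t$ under uniform convergence of $X$ and weak convergence of $m$ on bounded time intervals. Its canonical filtration is $(\cF_s)$. We write $\xi|_s$ for the restriction to $[0,s]$, $\theta_s\xi$ for the part after $s$ shifted to start at time $0$, and $\oplus$ for concatenation. Trajectories of player II are denoted by $\zeta=(Y,m')$. The cost
\[
\Gamma^t(\xi):=\int_0^t\!\!\int_A\me^{-\rho s}c(X_s,a)\,m_s(\dif a)\dif s
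\]
is lower semicontinuous (lsc) on $\Omega^t$.

\begin{dfn}
A rule of length $t$ from $x\in K$ is a probability $P$ on $\Omega^t$ such that $X_0=x$ a.s., $\E^P[\Gamma^t]<\infty$, and
$f(X_s)-\int_0^s\!\int_A\cL^af(X_r)\,m_r(\dif a)\dif r$
is a martingale for every $f\in C^2(\R^n)$.
\end{dfn}

These are the usual relaxed controls; see \citet{ENJ} and \citet{HL}. The constraint is part of the definition of $\Omega^t$. Let $\psi(x)$ be the infimum of $\E^P[\Gamma^\infty]$ over the rules of infinite length from $x$, with $\psi(x)=\infty$ if there is none or if $x\notin K$. Define
\[
D:=\{\psi<\infty\},\qquad D^\circ:=\{x:\psi\text{ is bounded on a neighborhood of }x\text{ in }\R^n\}.
\]
If $A$ is compact, $D$ is the viability kernel of $K$ and $D^\circ$ is its interior. Set
\[
\Psi^t:=\Gamma^t+\me^{-\rho t}\psi(X_t),\qquad \Psi^\infty:=\Gamma^\infty,\qquad \Xi^t:=\{\xi\in\Omega^t:\Psi^t(\xi)<\infty\}.
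\]
For $x\in D$, let $\cR^t(x)$ be the set of rules $P$ of length $t$ from $x$ with $\E^P[\Psi^t]<\infty$. The \emph{regret} of such a rule is $r(P):=\E^P[\Psi^t]-\psi(x)$. For $\xi\in\Xi^s$ we have
\begin{equation}\label{eq:add}
\Psi^{s+t}(\xi\oplus\xi')=\Psi^s(\xi)+\me^{-\rho s}\big(\Psi^t(\xi')-\psi(X_s)\big).
\end{equation}
The next lemma is standard; its proof is recalled in Section~\ref{sec:app}.

\begin{lem}\label{lem:rules}
Assume (H1).
\begin{enumerate}
\item[(i)] Under a rule, the conditional law of $\theta_\tau\xi$ given $\cF_\tau$ is a.s.\ a rule from $X_\tau$, for every finite stopping time $\tau$. A Borel concatenation of rules, at a stopping time or along a grid, is a rule if its expected cost is finite. The same holds for a mixture of rules from one point.
\item[(ii)] The rules of length $t$, from all points of $K$, whose expected cost is at most a given constant form a compact set.
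\item[(iii)] The function $\psi$ is lsc, and it is attained by rules $P^*_x$ which are Borel in $x\in D$. If $P\in\cR^t(x)$ and $\tau\le t$ is a stopping time, then $\Psi^\tau\le\E^P[\Psi^t|\cF_\tau]$, with equality for the restriction of $P_x^*$. Hence $r\ge0$, and the restrictions of $P_x^*$ have regret zero.
\end{enumerate}
\end{lem}

We call $P_x^*$ and its restrictions the \emph{cheapest rules}. We shall also use the following case of the Arsenin--Kunugui theorem \citep[Theorem 18.18]{Kech}.

\begin{lem}\label{lem:AK}
Let $S$ be a Borel subset of the product of a standard Borel space and a Polish space, with compact sections over the first factor. Then its projection on the first factor is Borel, and $S$ contains the graph of a Borel map defined on this projection.
\end{lem}

\section{Alternating games with state constraints}\label{sec:alt}

In this section the players take turns, and each turn consists in drawing a trajectory of length $h$. We assume that the payoff $G$ is of one of two kinds.
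\begin{itemize}
\item[(H2)] Either (a) $G(X,Y)=\int_0^\infty\me^{-\rho t}g(X_t,Y_t)\dif t$ with $g$ continuous; or (b) $A_1,A_2$ are compact, and $G$ is bounded and uniformly continuous for the distance $\sup_t\me^{-t}(|X_t-X_t'|+|Y_t-Y_t'|)$.
\end{itemize}
Put $M:=\max_{K_1\times K_2}|g|/\rho$ in case (a) and $M:=\sup|G|$ in case (b). For a function $w$ on $D_1\times D_2$ we write
\[
\widehat w(x,y):=w(x,y)+\psi_1(x)-\psi_2(y).
\]

\subsection{Backward induction}

Fix $h\in(0,1]$ and an integer $N\ge1$. Let $G^N$ be the integral over $[0,Nh]$ in case (a), and the payoff of the paths stopped at $Nh$ in case (b). Then $|G^N|\le M$, and $\vp_N:=\sup|G-G^N|\to0$ as $N\to\infty$. Define $F_N:=G^N-\Psi_1^{Nh}+\Psi_2^{Nh}$ on $\Xi_1^{Nh}\times\Xi_2^{Nh}$ and, for $k=N-1,\dots,0$,
\begin{align}
\widetilde F_k(\xi,\zeta)&:=\sup_{P\in\cR^h_1(X_{kh})}\int F_{k+1}(\xi\oplus\xi',\zeta)\,P(\dif\xi')&&\text{on }\Xi_1^{kh}\times\Xi_2^{(k+1)h},\label{eq:max}\\
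F_k(\xi,\zeta)&:=\inf_{Q\in\cR^h_2(Y_{kh})}\int\widetilde F_k(\xi,\zeta\oplus\zeta')\,Q(\dif\zeta')&&\text{on }\Xi_1^{kh}\times\Xi_2^{kh}.\label{eq:min}
\end{align}
These functions need not be jointly semicontinuous, so we work in a larger class. We call $F:\Xi_1^s\times\Xi_2^t\to\R$ \emph{regular} if it is Borel, upper semicontinuous (usc) in $\xi$ for each $\zeta$, lsc in $\zeta$ for each $\xi$, and $|F+\Psi_1^s-\Psi_2^t|\le M$.

\begin{lem}\label{lem:induction}
Assume (H1) and (H2). All $F_k$ and $\widetilde F_k$ are regular. The extrema in \eqref{eq:max} and \eqref{eq:min} are attained by Borel maps $P_k(\xi,\zeta)$ and $Q_k(\xi,\zeta)$, whose regrets are at most $2M\me^{\rho kh}$. In case (a) their regrets are at most $2M$.
\end{lem}

\begin{proof}
The function $F_N$ is regular. Suppose that $F_{k+1}$ is regular, and denote the integral in \eqref{eq:max} by $I(\xi,\zeta,P)$. By \eqref{eq:add},
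\begin{equation}\label{eq:I}
\big|I(\xi,\zeta,P)+\Psi_1^{kh}(\xi)+\me^{-\rho kh}r(P)-\Psi_2^{(k+1)h}(\zeta)\big|\le M.
\end{equation}
Since $\min r=0$, the function $\widetilde F_k$ has the required bound.

Fix $\zeta$ and extend $F_{k+1}(\cdot,\zeta)$ by $-\infty$ outside $\Xi_1^{(k+1)h}$. The extension is bounded above, and it is usc because $\Psi_1^{(k+1)h}$ is lsc. Let $\xi_j\to\xi$ and $I(\xi_j,\zeta,P^j)\ge z$. Then $\E^{P^j}[\Psi_1^h]$ is bounded. By Lemma~\ref{lem:rules}, a subsequence of $P^j$ converges to some $P\in\cR_1^h(X_{kh})$. The laws of $\xi_j\oplus\xi'$ converge as well, so $I(\xi,\zeta,P)\ge z$. This shows that the sets $\{P:I(\xi,\zeta,P)\ge z\}$ are compact, that the supremum is attained, and that $\widetilde F_k$ is usc in $\xi$.

For fixed $\xi$ and $P$, the integrand is bounded below by the $P$-integrable function $-M-\Psi_1^{(k+1)h}(\xi\oplus\xi')$. Fatou's lemma shows that $I$ is lsc in $\zeta$, and hence so is $\widetilde F_k$. The graph of $\cR_1^h$ is $\sigma$-compact and $I$ is Borel. Lemma~\ref{lem:AK}, applied to $\{I\ge z\}$, shows that $\widetilde F_k$ is Borel. Applied to $\{I=\widetilde F_k\}$, it gives $P_k$.

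Comparing $P_k$ with a cheapest rule in \eqref{eq:I} yields $\me^{-\rho kh}r(P_k)\le2M$. In case (a), the term $\int_0^{kh}\me^{-\rho t}g\dif t$ is unaffected by the moves after time $kh$, and the rest of $G^N$ is bounded by $M\me^{-\rho kh}$. After subtracting this term, \eqref{eq:I} therefore holds with $M\me^{-\rho kh}$ in place of $M$, and $r(P_k)\le2M$. The step \eqref{eq:min} is symmetric.
\end{proof}

Trajectories of length zero are points, so $F_0$ is a function on $D_1\times D_2$. We denote it by $U_{h,N}$ and put
\[
U_h:=\liminf_{N\to\infty}U_{h,N},\qquad U:=\inf_{j\ge1}U_{1/j}.
\]
Then $U$ is Borel and $|\widehat U|\le M$. Interchanging the players and replacing $G$ by $-G$ gives another function of this kind, which we denote by $-L$. Every statement about $U$ thus has a mirror statement about $L$.

\subsection{A verification lemma}

In case (a) we define, for a function $w$ of $(x,y)$,
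\[
\Pi_t[w](\xi,\zeta):=\int_0^t\me^{-\rho s}g(X_s,Y_s)\dif s-\Gamma_1^t(\xi)+\Gamma_2^t(\zeta)+\me^{-\rho t}w(X_t,Y_t).
\]

\begin{lem}\label{lem:verif}
Assume (H1) and (H2)(a). Let $w:D_1\times D_2\to\R$ be Borel with $\sup\widehat w<\infty$. Suppose that for all $h\in(0,1]$, $(x,y)\in D_1\times D_2$ and $Q\in\cR_2^h(y)$,
\begin{equation}\label{eq:sub}
w(x,y)\le\int^*\Big(\sup_{P\in\cR_1^h(x)}\int\Pi_h[w](\xi,\zeta)\,P(\dif\xi)\Big)Q(\dif\zeta),
\end{equation}
where $\int^*$ is the outer integral. Then $w\le U$.
\end{lem}

\begin{proof}
Let $\delta:=\me^{-\rho Nh}\sup\widehat w$. Then $\Pi_{Nh}[w]\le F_N+\delta$. Moreover,
\[
\Pi_{(k+1)h}[w](\xi\oplus\xi',\zeta\oplus\zeta')=\Pi_{kh}[0](\xi,\zeta)+\me^{-\rho kh}\Pi_h[w](\xi',\zeta').
\]
Hence \eqref{eq:sub}, used at $(X_{kh},Y_{kh})$ with $Q=Q_k$, shows that $\Pi_{(k+1)h}[w]\le F_{k+1}+\delta$ implies $\Pi_{kh}[w]\le F_k+\delta$. So $w\le U_{h,N}+\delta$, and we let $N\to\infty$.
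\end{proof}

\section{Stochastic differential games with hard state constraints and existence of the value}\label{sec:game}

We now define the game in continuous time and compare it with the alternating games.

\begin{dfn}
A strategy $\alpha$ of player I consists of a step $\delta>0$ and Borel maps $\alpha_k$, $k\ge0$. The map $\alpha_k$ assigns a rule in $\cR_1^\delta(X_{k\delta})$ to each $(\xi,\zeta)\in\Omega_1^{k\delta}\times\Omega_2^{k\delta}$ with $X_{k\delta}\in D_1$. A strategy $\beta$ of player II is defined in the same way, with its own step.
\end{dfn}

A pair of strategies and a point $(x,y)\in D_1\times D_2$ generate a play $(\xi,\zeta)$ as follows. The players own independent sequences $\omega_1,\omega_2$ of independent uniform random variables. At each of his grid times, a player uses his next variable to draw his next piece of trajectory from the rule that his strategy assigns to the past of the play. The opponent sees this piece only as time goes by. The law of the play is determined by the two strategies.

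A strategy is \emph{admissible} at $(x,y)$ if its owner's expected cost is finite against every strategy of the opponent. By \eqref{eq:add} and $\Gamma^t\le\Psi^t$,
\begin{equation}\label{eq:cost}
\E[\Gamma_1^\infty]\le\psi_1(x)+\sum_{k\ge0}\me^{-\rho k\delta}\,\E[r(\alpha_k)].
\end{equation}
In particular, strategies with bounded regrets are admissible. The payoff and the lower and upper values are
\[
J(x,y;\alpha,\beta):=\E[G(X,Y)-\Gamma_1^\infty+\Gamma_2^\infty],\qquad
V^-:=\sup_\alpha\inf_\beta J,\qquad V^+:=\inf_\beta\sup_\alpha J,
\]
where $\alpha,\beta$ are admissible. Clearly $V^-\le V^+$. Where equality holds, the game has a value, denoted by $V$.

\begin{lem}\label{lem:play}
Let $\alpha$ have step $h$ and let $\beta$ be admissible. Then the law of $\zeta$ is a rule, and for every $k$:
\begin{enumerate}
\item[(i)] given $(\xi|_{kh},\zeta|_{kh})$, the law of $(\theta_{kh}\xi)|_h$ is $\alpha_k(\xi|_{kh},\zeta|_{kh})$;
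\item[(ii)] given $(\xi|_{(k+1)h},\zeta|_{kh})$, the law of $(\theta_{kh}\zeta)|_h$ belongs a.s.\ to $\cR_2^h(Y_{kh})$.
\end{enumerate}
The same holds with the players interchanged.
\end{lem}

\begin{proof}
Assertion (i) holds by construction. For fixed $\omega_1$, the restriction $\xi|_t$ is a Borel function of $\zeta|_t$, and $\xi|_{(k+1)h}$ is a Borel function of $\zeta|_{kh}$. Given $\omega_1$, the law of $\zeta$ is therefore a Borel concatenation of rules. Its expected cost is finite for a.e.\ $\omega_1$, so it is a rule. By Lemma~\ref{lem:rules}, (ii) holds if we condition on $(\omega_1,\zeta|_{kh})$. Taking mixtures gives (ii) and the first assertion.
\end{proof}

The next proposition is the key step. It bounds both values in terms of the same function $U$.

\begin{pro}[Time shift]\label{pro:shift}
Assume (H1) and (H2). Then $V^+\le U$ on $D_1\times D_2$. Moreover, there is a function $\omega$ with $\omega(0+)=0$ such that, for all $h=1/j$, $(x,y)\in D_1\times D_2$ and $P\in\cR_1^h(x)$,
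\begin{equation}\label{eq:shift}
\widehat{V^-}(x,y)\ge\E^P\big[\widehat U(X_h,y)\big]-r(P)-\omega(h)\big(1+\psi_1(x)+r(P)\big).
\end{equation}
\end{pro}

\begin{proof}
Fix $h$ and $N$. Whenever we do not specify a strategy, it uses the cheapest rules. The strategies below are admissible by Lemma~\ref{lem:induction} and \eqref{eq:cost}.

{\bf First Step.} Let II use $Q_k(\xi|_{kh},\zeta|_{kh})$ at time $kh$, for $k<N$. Against an admissible $\alpha$, Lemma~\ref{lem:play} with the players interchanged gives $\E[F_{k+1}]\le\E[\widetilde F_k]=\E[F_k]$ along the play. Also $\E[\Gamma_1^\infty]\ge\E[\Psi_1^{Nh}]$ by Lemma~\ref{lem:rules}, and $\E[\Gamma_2^\infty]\le\E[\Psi_2^{Nh}]$ by \eqref{eq:add} and \eqref{eq:cost}. Hence $J\le\E[F_N]+\vp_N\le U_{h,N}+\vp_N$. This proves $V^+\le U$.

{\bf Second Step.} Write $\xi^h:=\theta_h\xi$ and $X^h:=X_{h+\cdot}$. Let I use $P$ at time $0$ and, for $k<N$, the rule
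\[
P_k\big(\xi^h|_{kh},\,\zeta|_{(k+1)h}\big)\quad\text{at time }(k+1)h.
\]
Both arguments are known at time $(k+1)h$, so this is a strategy with step $h$. Let $\beta$ be admissible. Parts (ii) and (i) of Lemma~\ref{lem:play} give, in this order,
\[
\E\big[F_k(\xi^h|_{kh},\zeta|_{kh})\big]\le\E\big[\widetilde F_k(\xi^h|_{kh},\zeta|_{(k+1)h})\big]=\E\big[F_{k+1}(\xi^h|_{(k+1)h},\zeta|_{(k+1)h})\big].
\]
Put $R:=\sum_{k<N}\me^{-\rho kh}\E[r(P_k)]=\E[\Psi_1^{Nh}(\xi^h)-\psi_1(X_h)]\ge0$. Chaining the inequalities and using $\E[\Psi_2^{Nh}]\le\E[\Gamma_2^\infty]$, we obtain
\[
\E^P\big[\widehat U_{h,N}(X_h,y)\big]\le\E[G^N(X^h,Y)]-R+\E[\Gamma_2^\infty]-\psi_2(y).
\]
By \eqref{eq:cost},
\begin{equation}\label{eq:cost1}
\E[\Gamma_1^\infty]\le\psi_1(x)+r(P)+R.
\end{equation}
With $e:=\E|G(X,Y)-G(X^h,Y)|$, it follows that
\begin{equation}\label{eq:J}
J+\psi_1(x)-\psi_2(y)\ge\E^P\big[\widehat U_{h,N}(X_h,y)\big]-r(P)-\vp_N-e.
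\end{equation}

{\bf Third Step.} We bound $e$ independently of $N$ and $\beta$. The law of $\xi$ is a rule. So $X$ is the sum of $\int_0^\cdot\!\int b\,m_s(\dif a)\dif s$ and a continuous martingale whose bracket has bounded density. In case (b) the drift is bounded too. Then $\E[\sup_t\me^{-t}|X_{t+h}-X_t|]\to0$ as $h\to0$, uniformly over all rules, and hence $e\le\omega(h)$.

In case (a), Lemma~\ref{lem:induction} gives $R\le C/h$. By \eqref{eq:growth} and \eqref{eq:cost1}, for every $\kappa>0$,
\begin{align*}
\E\int_0^\infty\me^{-\rho t}|X_{t+h}-X_t|\dif t&\le C\sqrt h+h\me^{\rho h}\big(\kappa\,\E[\Gamma_1^\infty]+C_\kappa/\rho\big)\\
&\le C\big(\sqrt h+\kappa+hC_\kappa\big)\big(1+\psi_1(x)+r(P)\big).
\end{align*}
The infimum over $\kappa$ of $\sqrt h+\kappa+hC_\kappa$ tends to $0$ with $h$. For each $\vp>0$ there is $C'_\vp$ such that $|g(x,y)-g(x',y)|\le\vp+C'_\vp|x-x'|$ on $K_1\times K_2$. Thus $e\le\omega(h)(1+\psi_1(x)+r(P))$ for a suitable $\omega$.

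Finally, take the infimum over $\beta$ in \eqref{eq:J}, let $N\to\infty$ by Fatou's lemma, and use $U_h\ge U$.
\end{proof}

\begin{lem}\label{lem:local}
Assume (H1) and (H2).
\begin{enumerate}
\item[(i)] There is a Borel set $S\subset D_1^\circ\times D_2$, with Lebesgue null section for every $y$, outside which $V^-=V^+=U$ on $D_1^\circ\times D_2$.
\item[(ii)] We have $L=V^-=V^+=U$ a.e.\ in $D_1^\circ\times D_2^\circ$.
\item[(iii)] Let $w$ be continuous on an open subset of $D_1^\circ\times D_2^\circ$. If $w\le U$ there, then $w\le V^-$ there. If $w\ge L$ there, then $w\ge V^+$ there.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ be an open ball with $\overline B\subset D_1^\circ$. Then $\psi_1$ is bounded on $\overline B$, and $f_y:=\mathbf 1_BU(\cdot,y)$ is bounded and Borel. Fix $a_0\in A_1$, and let $Z^x$ be the unconstrained diffusion from $x\in B$ with constant action $a_0$. Let $P$ follow $Z^x$ until its exit time $\tau$ from $B$, and a cheapest rule afterwards, up to time $h$.

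The probability of $\{\tau\le h\}$ tends to $0$ with $h$. By Lemma~\ref{lem:rules}(iii), $\E^P[\Psi_1^h;\tau\le h]=\E^P[\Psi_1^\tau;\tau\le h]\to0$. On $\{\tau>h\}$ we have $\Psi_1^h=\psi_1(Z^x_h)+O(h)$. Hence $r(P)$ stays bounded, and
\[
\E^P\big[\widehat U(X_h,y)\big]-r(P)=\E[f_y(Z_h^x)]+\psi_1(x)-\psi_2(y)+o(1).
\]
Now \eqref{eq:shift} gives
\begin{equation}\label{eq:local}
V^-(x,y)\ge\limsup_{j\to\infty}\E\big[f_y(Z^x_{1/j})\big],\qquad x\in B,\ y\in D_2.
\end{equation}
The right side is Borel in $(x,y)$. By Lemma~\ref{lem:L1} in Section~\ref{sec:app}, $\E[f_y(Z^\cdot_h)]\to f_y$ in $L^1(B)$. So for each $y$ the right side is at least $U(x,y)$ for a.e.\ $x\in B$. Since $V^-\le V^+\le U$ and countably many such balls cover $D_1^\circ$, (i) follows. Assertion (ii) follows from (i), its mirror statement and Fubini's theorem. Assertion (iii) follows from \eqref{eq:local} and its mirror statement, because $Z_h^x\to x$ in probability.
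\end{proof}

\begin{thm}[Existence of the value]\label{thm:value}
Assume (H1) and (H2), and let $y\in D_2$.
\begin{enumerate}
\item[(i)] The game has a value at $(x,y)$ for Lebesgue almost every $x\in D_1^\circ$.
\item[(ii)] Let $P$ be any rule of infinite length for player I. For almost every $t>0$, the game has a value at $(X_t,y)$, $P$-a.s.
\item[(iii)] The game has a value at $(x,y)$ if $x\in K_1$ and $b_1(x,a)=0$, $\sigma_1(x,a)=0$ for some $a\in A_1$.
\end{enumerate}
The same statements hold with the players interchanged.
\end{thm}

\begin{proof}
Assertion (i) is Lemma~\ref{lem:local}(i). For the other two it is enough to prove $V^-\ge U$ at the points in question. For (iii), apply \eqref{eq:shift} to the rule that stays at $x$; its regret is $O(h)$.

For (ii), apply \eqref{eq:shift} at $X_t$ to the conditional law of $(\theta_t\xi)|_h$ given $\cF_t$. If $r_{t,h}$ is the regret of this law, then a.s.
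\[
\widehat{V^-}(X_t,y)\ge\E^P\big[\widehat U(X_{t+h},y)\big|\cF_t\big]-r_{t,h}-\omega(h)\big(1+\psi_1(X_t)+r_{t,h}\big).
\]
The function $t\mapsto\E^P[\Psi_1^t]$ is bounded and nondecreasing. Therefore $\E^P[r_{t,h}]=\me^{\rho t}\E^P[\Psi_1^{t+h}-\Psi_1^t]\to0$ for all but countably many $t$. Translations are continuous in $L^1$, so
\[
\int_0^\infty\me^{-t}\,\E^P\big|\widehat U(X_{t+h},y)-\widehat U(X_t,y)\big|\dif t\to0.
\]
For a.e.\ $t$, the lower bound above thus converges a.s.\ to $\widehat U(X_t,y)$ along a subsequence.
\end{proof}

Parts (ii) and (iii) also apply to constraint sets without interior, such as surfaces and networks. We turn to pursuit games. Let $d$ be continuous on $K_1\times K_2$, for instance $d(x,y)=|x-y|$. Let $\tau_s:=\inf\{t:d(X_t,Y_t)\le s\}$ be the capture time at radius $s$.

\begin{cor}\label{cor:capture}
Assume (H1) with $A_1,A_2$ compact. For every $y\in D_2$ and a.e.\ $x\in D_1^\circ$, the game with payoff $G_s:=\me^{-\tau_s}$ has a value at $(x,y)$ for all but countably many $s$.
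\end{cor}

\begin{proof}
For rationals $q<q'$ choose a continuous $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,q]$ and to $0$ on $[q',\infty)$. The payoff $\sup_t\me^{-t}\chi(d(X_t,Y_t))$ satisfies (H2)(b) and lies between $G_q$ and $G_{q'}$. For a.e.\ $x\in D_1^\circ$, all these countably many games have a value. At such a point $V^+(G_s)\le V^-(G_{s'})$ whenever $s<s'$. Hence $V^+(G_s)=V^-(G_s)$ at each continuity point of the monotone function $s\mapsto V^-(G_s)$.
\end{proof}

To show that exceptional points exist, we embed the game of \citet{SW}. For $\vartheta,\vartheta'\in[0,1]$ put $k(\vartheta,\vartheta'):=\sgn(\vartheta-\vartheta')+\sgn(\vartheta'-\vartheta-\frac12)$, with $\sgn0=0$. Their kernel is $k+1$, and they proved that its lower and upper mixed values are $1/3$ and $3/7$. Thus, with $\nu$ ranging over the probabilities on $[0,1]$,
\begin{equation}\label{eq:SW}
\sup_\nu\inf_{\vartheta'}\int k(\vartheta,\vartheta')\,\nu(\dif\vartheta)=-\tfrac23,\qquad
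\inf_\nu\sup_{\vartheta}\int k(\vartheta,\vartheta')\,\nu(\dif\vartheta')=-\tfrac47.
\end{equation}

\begin{pro}\label{pro:example}
There is a game satisfying (H1) and (H2)(b), with $\sigma_i=0$ and $c_i=0$, such that $(0,0)\in D_1^\circ\times D_2^\circ$ and $V^-(0,0)\le-\frac23<-\frac47\le V^+(0,0)$.
\end{pro}

\begin{proof}
Each player will first commit himself to an angle. The angle fixes the two times at which he must choose a sign, and whoever chooses later wins that round. The times are
\[
t^1_1(\vartheta)=t^2_1(\vartheta)=1+\vartheta,\qquad t^1_2(\vartheta)=4-\vartheta,\qquad t_2^2(\vartheta)=\tfrac92-\vartheta,
\]
where the upper index is the player. Thus $k(\vartheta,\vartheta')=\sum_{j=1}^2\sgn(t_j^1(\vartheta)-t_j^2(\vartheta'))$. Let $\Sigma_i\subset\R^5$ be the union, over $\vartheta\in[0,1]$ and $e_1,e_2\in\{-1,1\}$, of the curves
\[
[0,7]\ni s\mapsto\big(s,\ s(\cos\vartheta,\sin\vartheta),\ e_1(s-t_1^i(\vartheta))^+,\ e_2(s-t^i_2(\vartheta))^+\big).
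\]
The state of player $i$ is $(s,z,q,w)\in\R^7$, where $z=(z_0,z_1,z_2)\in\R^2\times\R\times\R$. His actions are $a_0\in\R^2$ and $a_1,a_2,a_3\in\R$ with $|a_0|,|a_1|,|a_2|\le1$ and $0\le a_3\le1$. We take
\begin{gather*}
b_i=\big((7-s)^+\wedge1\big)\big(1,\ a_0,\ a_1,\ a_2,\ \dist((s,z),\Sigma_i)\wedge1,\ a_3\big),\\
K_i=[-10,10]^7\setminus\{s>6,\ q>0,\ w<1\}.
\end{gather*}
From any point near $0$, a constant action with $a_3=1$ respects the constraint. So $0\in D_i^\circ$. Mark the coordinates of II by primes, let $\Lambda(r):=(-1)\vee(r\wedge1)$, and put
\[
G:=\Lambda\big(z_1(6)z_1'(6)\big)+\Lambda\big(z_2(6)z_2'(6)\big)-4w(6)+4w'(6).
\]

Start from $0$, so that $s(t)=t$ on $[0,6]$. If $(s,z)$ leaves $\Sigma_i$ during $[0,6]$, then $q(6)>0$, and the constraint forces $w(6)\ge1$. Otherwise $|z_0(t)|=t$ and $|\dot z_0|\le1$, so the angle is constant and $(s,z)$ follows one of the curves.

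Fix a strategy of I. Let $\vartheta$ be the angle of the curve that he follows on some initial interval, with $\vartheta=0$ if there is none. Its law $\nu$ depends only on his first rule. Fix $\vartheta'$ and a step $\delta$, and write $t_j=t_j^1(\vartheta)$, $t_j'=t_j^2(\vartheta')$. Player II follows a curve with angle $\vartheta'$ and keeps $a_3=0$. At his last grid time not later than $t_j'$ he looks at $z_j$. If $z_j\ne0$, he takes the opposite sign for $e_j'$. Otherwise he takes an independent fair sign $\epsilon_j$. Define
\[
\gamma_j:=\begin{cases}-1&\text{if }t_j<t_j'-\delta,\\ \epsilon_j\limsup_{t\downarrow t_j'}\sgn z_j(t)&\text{if }t_j=t_j',\\ 1&\text{otherwise.}\end{cases}
\]
If I stays in $\Sigma_1$ during $[0,6]$, then $G\le\gamma_1+\gamma_2$. If he leaves it, then $G\le-2\le\gamma_1+\gamma_2$. The angle $\vartheta$ and the upper limit above are determined by the draws that I makes at times not later than $t_j'$. They are therefore independent of $\epsilon_j$, and a tie contributes zero to $\E[\gamma_j]$. Letting $\delta\to0$, we get $\inf_\beta J\le\int k(\vartheta,\vartheta')\nu(\dif\vartheta)$. By \eqref{eq:SW}, $V^-(0,0)\le-2/3$. The same argument, with I copying the signs of II, gives $V^+(0,0)\ge-4/7$.
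\end{proof}

\section{Isaacs equations with state constraints}\label{sec:pde}

In this section $G$ is as in (H2)(a). The Isaacs equation of the game is $\cE[w]=0$, where
\[
\cE[w]:=\rho w-g-\sup_{a\in A_1}\big\{\cL_1^aw-c_1(x,a)\big\}-\inf_{a\in A_2}\big\{\cL_2^aw+c_2(y,a)\big\},
\]
with $\cL_1^a$ acting on $x$ and $\cL_2^a$ on $y$. Viscosity solutions are understood as in \citet{CIL}.

\subsection{Bounded controls: Characterization and approximation result}

We assume the following.
\begin{itemize}
\item[(H3)] The sets $A_i$ are compact, $b_i$ and $\sigma_i$ are Lipschitz in the state uniformly in the action, and $g$ is continuous on $\R^{n_1+n_2}$. The constraints are viable, that is, $D_i=K_i$.
\end{itemize}
Then $\psi_i$ is bounded on $K_i$, and $D_i^\circ$ is the interior of $K_i$.

\begin{dfn}
A constrained subsolution is a bounded usc function $u$ on $K_1\times N_2$, for some open set $N_2\supset K_2$, which satisfies $\cE[u]\le0$ in the viscosity sense at every point of $K_1\times N_2$. Here local maxima are taken relative to $K_1\times N_2$. A constrained supersolution is a bounded lsc function $v$ on $N_1\times K_2$, for some open set $N_1\supset K_1$, which satisfies $\cE[v]\ge0$ in the same sense.
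\end{dfn}

Thus each inequality is imposed up to the boundary of one player's set, as in \citet{Soner}, and slightly beyond the other player's set. On $K_1\times K_2$, let $\underline V$ be the supremum of all constrained subsolutions and $\overline V$ the infimum of all constrained supersolutions.

Next choose bounded domains $\cO_i=\{\phi_i>0\}$ with $K_i\subset\overline\cO_i$. We require that $\phi_i\in C^2(\R^{n_i})$, that $\partial\cO_i=\{\phi_i=0\}$, and that $|\nabla\phi_i|=1$ on $\partial\cO_i$. Let $\partial/\partial n_i$ be the derivative along the inward normal $\nabla\phi_i$, and let $d_i:=\dist(\cdot,K_i)$. For $\lambda,\mu\ge0$ consider
\begin{equation}\label{eq:neumann}
\begin{cases}
\cE[W]+\lambda d_1(x)-\mu d_2(y)=0&\text{in }\cO_1\times\cO_2,\\
\lambda-\partial W/\partial n_1=0&\text{on }\partial\cO_1\times\overline\cO_2,\\
-\mu-\partial W/\partial n_2=0&\text{on }\overline\cO_1\times\partial\cO_2.
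\end{cases}
\end{equation}
At a boundary point, a subsolution must satisfy ``$\le0$'' in the first line or in one of the boundary conditions that apply there, and likewise for a supersolution. If $K_i=\overline\cO_i$, the terms $d_i$ vanish. Then \eqref{eq:neumann} is the Neumann problem associated with the reflected game in which the players pay $\lambda$ and $\mu$ per unit of their own local time. The next proposition is proved in Section~\ref{sec:app}.

\begin{pro}\label{pro:neumann}
Assume (H3). Comparison holds for \eqref{eq:neumann}, which has a unique continuous viscosity solution $W=W_{\lambda,\mu}$. Let $x\in\overline\cO_1$, $y\in K_2$, $Q\in\cR_2^h(y)$ and $\vp>0$. Let $\zeta$ have law $Q$, and let $B$ be an independent Brownian motion. There is an $A_1$-valued control, progressive for the filtration of $(B,\zeta)$, such that the normally reflected solution of
\[
\dif X_t=b_1(X_t,a_t)\dif t+\sigma_1(X_t,a_t)\dif B_t+\nabla\phi_1(X_t)\dif\eta_t,\qquad X_0=x,
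\]
in $\overline\cO_1$, with boundary local time $\eta$, satisfies
\begin{equation}\label{eq:subopt}
W(x,y)-\vp\le\E\Big[\Pi_h[W]-\lambda\int_0^h\me^{-\rho t}\big(d_1(X_t)\dif t+\dif\eta_t\big)\Big].
\end{equation}
\end{pro}

\begin{thm}\label{thm:neumann}
Assume (H3). At almost every interior point of $K_1\times K_2$,
\[
V^-=V^+=\underline V=\overline V=\lim_{\lambda,\mu\to\infty}W_{\lambda,\mu}.
\]
Suppose moreover that $(x_0,y_0)$ is an interior point at which $\sigma_1\sigma_1^*(x_0,\cdot)$ and $\sigma_2\sigma_2^*(y_0,\cdot)$ are positive definite for all actions. Then the game has a value at every point of a neighborhood of $(x_0,y_0)$, and $W_{\lambda,\mu}\to V$ uniformly there.
\end{thm}

\begin{proof}
{\bf First Step.} We show that, with $W_k:=W_{\lambda_k,\mu_k}$, on $K_1\times K_2$,
\begin{equation}\label{eq:limits}
\limsup_kW_k\le U\ \text{ if }\lambda_k\to\infty,\qquad \liminf_kW_k\ge L\ \text{ if }\mu_k\to\infty.
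\end{equation}
By viability, \eqref{eq:subopt} can be used at a maximum point of $W$ over $\overline\cO_1\times K_2$. This gives $W\le C$ on $\overline\cO_1\times K_2$, with $C$ independent of $\lambda,\mu$. Symmetrically, $W\ge-C$ on $K_1\times\overline\cO_2$.

Let $\lambda_k\to\infty$, and put $w(x,y):=\limsup_{k\to\infty,\,x'\to x}W_k(x',y)$ on $K_1\times K_2$. This function is bounded and Borel. Fix $x,y,h,Q$. After passing to a subsequence, we have points $x_k\to x$ with $W_k(x_k,y)\to w(x,y)$. Apply \eqref{eq:subopt} to $W_k$ at $(x_k,y)$ with $\vp=1/k$. Let $J_k(\zeta)$ be the conditional expectation, given $\zeta$, of the variable on its right side. The $J_k$ are uniformly bounded above, so
\[
w(x,y)\le\int\limsup_kJ_k(\zeta)\,Q(\dif\zeta).
\]
For $Q$-a.e.\ $\zeta$, each $X$ is, conditionally on $\zeta$, a controlled reflected diffusion. Fix such a $\zeta$ with $\limsup J_k(\zeta)>-\infty$, and a subsequence realizing this limit. Along it, $\E[\eta_h+\int_0^hd_1(X_t)\dif t\,|\,\zeta]=O(1/\lambda_k)$. Since the coefficients are bounded, the conditional laws of $(X,\delta_{a_t}(\dif a)\dif t)$ are tight. Any limit $P$ is carried by paths in $K_1$ and solves the martingale problem without reflection. So $P\in\cR_1^h(x)$. The Skorokhod representation and Fatou's lemma give $\limsup J_k(\zeta)\le\int\Pi_h[w](\xi,\zeta)P(\dif\xi)$. Thus \eqref{eq:sub} holds, and $w\le U$ by Lemma~\ref{lem:verif}. The second half of \eqref{eq:limits} is the mirror statement.

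{\bf Second Step.} We show that $\underline V\le\overline V$. Let $u$ and $v$ be a constrained sub- and supersolution. Choose compact neighborhoods $N_i'\subset N_i$ of $K_i$, and maximize
\[
u(z)-v(z')-|z-z'|^2/(2\vp)\quad\text{over }z\in K_1\times N_2',\ z'\in N_1'\times K_2.
\]
As $\vp\to0$, we have $|z-z'|^2/\vp\to0$, and the maximum points accumulate in $K_1\times K_2$. For small $\vp$ they are therefore local maxima relative to the domains of $u$ and $v$, and both viscosity inequalities are available. Theorem 3.2 of \citet{CIL} holds on locally compact sets. Together with the Lipschitz continuity of $b_i,\sigma_i$, it gives $\rho(u(z)-v(z'))\le C|z-z'|^2/\vp+o(1)$. Hence $u\le v$ on $K_1\times K_2$.

{\bf Third Step.} We show that $L\le\underline V$. The functions $L$ and $\underline V$ do not depend on the $\cO_i$, so in this step we may suppose $K_i\subset\cO_i$. By comparison, $W_{\lambda,\mu}$ decreases in $\lambda$. Its limit $u_\mu$ is usc, and it is bounded on $K_1\times\overline\cO_2$. By stability,
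\[
\cE[u_\mu]+\lambda d_1-\mu d_2\le0\quad\text{in }\cO_1\times\cO_2,\ \text{for every }\lambda\ge0.
\]
If $u_\mu$ were finite at a point of $\cO_1\times\cO_2$ with $d_1>0$, a paraboloid would touch it from above at a nearby point. This is impossible since $\lambda$ is arbitrary. So $u_\mu=-\infty$ there, and local maxima relative to $K_1\times\cO_2$ are local maxima in $\cO_1\times\cO_2$. Consequently $u_\mu-\vp/\rho$ is a constrained subsolution with $N_2=\cO_2\cap\{\mu d_2<\vp\}$, and $\underline V\ge u_\mu$. Given $(x,y)$, choose $\lambda_k$ with $W_{\lambda_k,k}(x,y)\le u_k(x,y)+1/k$. Then \eqref{eq:limits} yields $\underline V(x,y)\ge L(x,y)$.

Symmetrically $\overline V\le U$. Thus $\underline V$, $\overline V$ and all limit points of $W_{\lambda,\mu}$ lie between $L$ and $U$. The first assertion follows from Lemma~\ref{lem:local}(ii).

{\bf Fourth Step.} Near $(x_0,y_0)$, the functions $W_{\lambda,\mu}$ are uniformly bounded solutions of one uniformly elliptic equation with bounded coefficients. They are equicontinuous on a smaller neighborhood, by the Krylov--Safonov estimate for viscosity solutions \citep{Tru}. By \eqref{eq:limits}, every uniform limit $w$ as $\lambda,\mu\to\infty$ satisfies $L\le w\le U$. Lemma~\ref{lem:local}(iii) gives $V^+\le w\le V^-$.
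\end{proof}

\subsection{Unbounded controls: Existence and uniqueness result}

We now let the noise be nondegenerate up to the boundary, so that the players need unbounded drifts.
\begin{itemize}
\item[(H4)] We have $K_i=\overline\cO_i$, where $\cO_i$ is a smooth bounded domain, and $A_i=\R^{n_i}$, $b_i(x,a)=a$, $\sigma_i=\sqrt2\,I$. The costs are $c_i(a)=\sup_z\{\langle a,z\rangle-|z|^{p_i}\}$ with $1<p_i\le2$. The function $g$ is H\"older continuous on $K_1\times K_2$.
\end{itemize}
Then (H1) holds, and $\cE[u]=0$ is the equation in \eqref{eq:LLI}. We use the following result of \citet[Theorem I.1 and its proof in Section II]{LL}. On a smooth bounded domain $\cO$, for $1<p\le2$, the problem
\begin{equation}\label{eq:LL}
\rho\chi-\Delta\chi+|\nabla\chi|^p=0\ \text{ in }\cO,\qquad\chi\to+\infty\ \text{ at }\partial\cO,
\end{equation}
has a unique solution $\chi\in C^2(\cO)$. It is the limit, as $R\to\infty$, of the solutions $\chi_R\in C^2(\cO)\cap C(\overline\cO)$ with boundary value $R$. It is also the limit, as $\delta\to0$, of the solutions $\chi^\delta$ of \eqref{eq:LL} on $\cO^\delta:=\{x\in\cO:\dist(x,\partial\cO)>\delta\}$. All these functions are nonnegative by the minimum principle. We first check that $\chi$ is also the minimal cost for relaxed rules.

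\begin{lem}\label{lem:psi}
Under (H4), $\psi=\chi$ in $\cO$ and $\psi=\infty$ on $\partial\cO$. Hence $D=D^\circ=\cO$, and under every rule in $\cR^t(x)$ the state stays in $\cO$ a.s.
\end{lem}

\begin{proof}
Let $\phi$ be a defining function of $\cO$ as above. For $\delta\in(0,1)$ put $s:=\phi+\delta$ and $f:=-\frac12\log s-C\in C^2(\overline\cO)$. Since $|z|^p\le1+|z|^2$,
\[
\rho f-\Delta f+|\nabla f|^p\le-\frac{|\nabla\phi|^2}{4s^2}+\frac{\Delta\phi}{2s}-\frac\rho2\log s+1-\rho C\le0
\]
for a large $C$ independent of $\delta$. We have $\langle a,z\rangle+c(a)\ge-|z|^p$, so It\^o's formula gives $\psi\ge f$. Letting $\delta\to0$, we find $\psi=\infty$ on $\partial\cO$. By Lemma~\ref{lem:rules}(iii), the boundary is never reached. We may therefore apply It\^o's formula, with localization, to the bounded function $\chi_R$. This gives $\psi\ge\chi_R$, and so $\psi\ge\chi$.

Conversely, use the locally bounded feedback $-p|\nabla\chi|^{p-2}\nabla\chi$. Let $\tau$ be the minimum of $t$ and the exit time from $\cO^\delta$. Then $\E[\Gamma^\tau+\me^{-\rho\tau}\chi(X_\tau)]=\chi(x)$. Letting $\delta\to0$ and $t\to\infty$ shows that the boundary is not reached and that the cost is at most $\chi(x)$.
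\end{proof}

\begin{thm}\label{thm:LL}
Assume (H4), and let $u,v\in C^2(\cO_1\times\cO_2)$.
\begin{enumerate}
\item[(i)] If $\cE[u]\le0$, and $u\to-\infty$ as $x\to\partial\cO_1$ locally uniformly in $y\in\cO_2$, then $u\le V^-$.
\item[(ii)] If $\cE[v]\ge0$, and $v\to+\infty$ as $y\to\partial\cO_2$ locally uniformly in $x\in\cO_1$, then $v\ge V^+$.
\item[(iii)] The game has a value at every point of $\cO_1\times\cO_2$. The value is the unique $C^2$ solution of \eqref{eq:LLI}, and $|V+\psi_1-\psi_2|\le M$.
\end{enumerate}
\end{thm}

\begin{proof}
{\bf First Step.} We show that $u$ as in (i) satisfies $\widehat u\le M$. The function $w(x,y):=-\chi_{1,R}(x)+\chi_2^\delta(y)$ solves the equation with $g=0$ in $\cO_1\times\cO_2^\delta$. On this set $u$ is bounded above, and $u-w\to-\infty$ at its whole boundary. At a maximum point of $u-w$ we have $\nabla u=\nabla w$ and $\Delta u\le\Delta w$, hence $\rho(u-w)\le g$. So $u\le w+M$, and we let $R\to\infty$ and $\delta\to0$. In particular,
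\begin{equation}\label{eq:Pi}
\Pi_t[u]\le M-\Psi_1^t+\Psi_2^t.
\end{equation}

{\bf Second Step.} We verify \eqref{eq:sub} for $u$. Given $\vp>0$, approximate the continuous maximizer $p_1|\nabla_xu|^{p_1-2}\nabla_xu$ by a smooth map $a_\vp$ on $\cO_1\times\cO_2$ such that
\[
\langle a_\vp,\nabla_xu\rangle-c_1(a_\vp)\ge|\nabla_xu|^{p_1}-\vp.
\]
Let $\zeta$ have law $Q\in\cR_2^h(y)$, and let $B$ be an independent Brownian motion. Solve $\dif X=a_\vp(X,Y)\dif t+\sqrt2\dif B$, $X_0=x$, as long as $X$ stays in $\cO_1$. Let $\tau_j$ be the minimum of $h$ and the exit time of $(X,Y)$ from $\cO_1^{1/j}\times\cO_2^{1/j}$. It\^o's formula and $\cE[u]\le0$ give
\begin{equation}\label{eq:ito}
u(x,y)-\vp h\le\E\big[\Pi_{\tau_j}[u]\big].
\end{equation}
Lemma~\ref{lem:rules}(iii), applied for fixed $B$, bounds $\Psi_2^{\tau_j}$ by a conditional expectation of $\Psi_2^h$. So the variables $\Psi_2^{\tau_j}$ are uniformly integrable. By \eqref{eq:Pi} and \eqref{eq:ito}, $\sup_j\E[\Psi_1^{\tau_j}]<\infty$.

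The path $Y$ stays in a compact subset of $\cO_2$ on $[0,h]$. If $\tau_j<h$ for all $j$, then $X_{\tau_j}$ tends to $\partial\cO_1$ and $\Psi_1^{\tau_j}\to\infty$. By Fatou's lemma this event is null. Hence $\tau_j=h$ for large $j$ a.s., and $\E[\Psi_1^h]<\infty$. The conditional law of $\xi$ given $\zeta$ thus belongs a.s.\ to $\cR_1^h(x)$. By \eqref{eq:Pi} and uniform integrability, we can pass to the upper limit in \eqref{eq:ito} and obtain $u(x,y)-\vp h\le\E[\Pi_h[u]]$. Since $\vp$ is arbitrary, \eqref{eq:sub} follows.

Lemma~\ref{lem:verif} now gives $u\le U$, and Lemma~\ref{lem:local}(iii) gives $u\le V^-$. This proves (i). Assertion (ii) is its mirror statement.

{\bf Third Step.} The functions $-\psi_1+\psi_2-M$ and $-\psi_1+\psi_2+M$ are a classical subsolution and supersolution. Exhaust $\cO_1\times\cO_2$ by smooth, relatively compact domains. The nonlinearity is $C^1$ and grows at most quadratically in the gradient. By \citet{AC}, on each of these domains there is a solution between the two barriers, with boundary values $-\psi_1+\psi_2$.

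On each compact set these solutions are uniformly bounded and satisfy $|\Delta u|\le C(1+|\nabla u|^2)$. The interior estimates of \citet[Chapter 4]{LU} and Schauder's estimates bound them locally in $C^{2,\gamma}$ for some $\gamma>0$. A subsequence converges to a classical solution $u$ with $|\widehat u|\le M$, and this bound implies the boundary conditions in \eqref{eq:LLI}. By (i) and (ii), every $C^2$ solution of \eqref{eq:LLI} satisfies $u\le V^-\le V^+\le u$.
\end{proof}

\section{Appendix: Complementary results}\label{sec:app}

This section contains the three auxiliary arguments used above.

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Assertion (i) is the stability of martingale problems under conditioning and concatenation \citep[Section 6.1]{SV}; see \citet{ENJ} for relaxed controls.

For (ii), a bound on the cost makes the laws of $m$ tight, because $c\to\infty$ as $|a|\to\infty$. By \eqref{eq:growth}, the drift accumulated over $[s,s']\subset[0,T]$ is at most $\kappa\me^{\rho T}\Gamma^T+C_\kappa(s'-s)$ for every $\kappa$. As $\sigma$ is bounded, the laws of $X$ are tight too. By (H1), $|\cL^af|/c\to0$ uniformly on $K$ as $|a|\to\infty$. Cutting off $\cL^af$ for large $|a|$ thus changes the martingales by a uniformly small amount in $L^1$. So the martingale property passes to weak limits. The bound on the cost does so by lower semicontinuity.

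It follows that $\psi$ is lsc and attained, and Lemma~\ref{lem:AK} gives $P_x^*$. If $P\in\cR^t(x)$ and $t<\infty$, continue $P$ by $P^*_{X_t}$. The result is a rule with $\E[\Gamma^\infty|\cF_t]=\Psi^t$. For any rule of infinite length, (i) gives $\E[\Gamma^\infty|\cF_\tau]\ge\Psi^\tau$. This proves the inequality in (iii). Continuing at $\tau$ by a cheapest rule shows that $\E[\Psi^\tau]\ge\psi(x)$. Under $P_x^*$ this forces equality.
\end{proof}

\begin{lem}\label{lem:L1}
Let $Z^x$ solve $\dif Z=b(Z)\dif t+\sigma(Z)\dif B$, $Z_0=x$, where $b,\sigma$ are Lipschitz on $\R^n$. Then $\E[f(Z_h^\cdot)]\to f$ in $L^1_{\rm loc}(\R^n)$ as $h\to0$, for every Borel function $f\in L^2(\R^n)$.
\end{lem}

\begin{proof}
Let $S$ be a ball. Suppose first that $b,\sigma$ are smooth with bounded derivatives. Then $x\mapsto Z^x_h$ is a diffeomorphism \citep[Chapter 4]{Kun}. With $\sigma^k$ the columns of $\sigma$, its Jacobian determinant is
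\[
j_h(x)=\exp\Big\{\sum_k\int_0^h\operatorname{div}\sigma^k(Z^x_t)\dif B^k_t+\int_0^h\Big(\operatorname{div}b-\frac12\sum_k\mathrm{Tr}\{(D\sigma^k)^2\}\Big)(Z_t^x)\dif t\Big\}.
\]
For $h\le1$, the expectation $\E[1/j_h(x)]$ is bounded in terms of the Lipschitz constants alone. The Cauchy--Schwarz inequality and a change of variables give
\[
\int_S\E|f(Z_h^x)|\dif x\le\|f\|_{L^2}\Big(\int_S\E[1/j_h(x)]\dif x\Big)^{1/2}\le C\|f\|_{L^2}.
\]
By mollification, the bound $C\|f\|_{L^2}$ holds for Lipschitz coefficients and $f\in C_c(\R^n)$. The measure $\int_S\mathbf P(Z_h^x\in\cdot)\dif x$ therefore has a density of $L^2$ norm at most $C$, and the bound holds for all Borel $f\in L^2$. The convergence is clear for $f\in C_c(\R^n)$, and it extends by density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:neumann}]
{\bf First Step.} Comparison is proved as in \citet[Theorem 7.5]{CIL}. For a subsolution $u$, a supersolution $v$ and $\kappa>0$, set
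\[
u_\kappa:=u-\lambda\phi_1+\mu\phi_2+\kappa(\phi_1+\phi_2),\qquad v_\kappa:=v-\lambda\phi_1+\mu\phi_2-\kappa(\phi_1+\phi_2).
\]
Up to errors $O(\kappa)$, these are a sub- and a supersolution of one equation of the same form, with other continuous costs. Their boundary inequalities are $\partial u_\kappa/\partial n_i\ge\kappa$ and $\partial v_\kappa/\partial n_i\le-\kappa$. Maximize $u_\kappa(z)-v_\kappa(z')-|z-z'|^2/(2\vp)$. Taylor's formula gives
\[
\langle x-x',\nabla\phi_i(x)\rangle\le C|x-x'|^2,\qquad x\in\partial\cO_i,\ x'\in\overline\cO_i.
\]
Since $|z-z'|^2/\vp\to0$, all boundary inequalities fail at the maximum points for small $\vp$. So the equation holds at both points. Theorem 3.2 of \citet{CIL} gives $\rho\max(u_\kappa-v_\kappa)\le C\kappa$, and hence $u\le v$.

Classical sub- and supersolutions of \eqref{eq:neumann} are also viscosity ones, because the normals point into the product domain. Existence follows by Perron's method, with the barriers $\lambda\phi_1-\mu\phi_2\pm C$.

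{\bf Second Step.} We approximate $W$ from below, adapting the stochastic Perron method of \citet{BS}. Let $\cW$ be the set of continuous functions $w$ on $\overline\cO_1\times\overline\cO_2$ with the following property. There are $\delta_0>0$, finitely many compact sets $Z_j$ covering $\overline\cO_1\times\overline\cO_2$, functions $\varphi_j\in C^2$ and actions $a_j\in A_1$, such that $w=\varphi_j$ on $Z_j$. Moreover, on the closed $\delta_0$-neighborhood of $Z_j$ in $\overline\cO_1\times\overline\cO_2$, we have $\varphi_j\le w$, and $\varphi_j$ satisfies classically all the applicable subsolution inequalities of \eqref{eq:neumann}, with the supremum over $A_1$ replaced by the value at $a_j$.

The class $\cW$ contains $\lambda\phi_1-\mu\phi_2-C$ and is stable under finite maxima. Its members are viscosity subsolutions. So $w_0:=\sup\cW$ is lsc and $w_0\le W$.

Suppose that $w_0$ is not a supersolution. Then some $\varphi\in C^2$ touches it strictly from below at a point $z_0$ and satisfies all the applicable subsolution inequalities strictly at $z_0$. For a fixed action and all small $\delta>0$, the function $\varphi+\delta$ satisfies them on a small closed ball around $z_0$. By compactness, for small $\delta$ some $w\in\cW$ exceeds $\varphi+\delta$ on the corresponding sphere. Replace $w$ by $\max(w,\varphi+\delta)$ inside the ball. The new function belongs to $\cW$ and exceeds $w_0$ at $z_0$, which is impossible. By comparison, $w_0=W$.

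{\bf Third Step.} Choose $w\in\cW$ with $w(x,y)\ge W(x,y)-\vp$. At time $0$ take the first $j$ with $(X,Y)\in Z_j$, and use $a_j$ until $(X,Y)$ has moved by $\delta_0$. Then repeat. The reflected equation has a unique continuous strong solution for every progressive control \citep{LS,MR}. Hence the switching times do not accumulate.

Apply It\^o's formula to $\me^{-\rho t}\varphi_j(X_t,Y_t)$ between consecutive switching times. There is no cross variation, because $B$ and $\zeta$ are independent. The process $Y$ is not reflected, and $d_2(Y)=0$. We have $\varphi_j=w$ at the beginning of each period and $\varphi_j\le w$ at its end. Summing and taking expectations, we obtain
\[
w(x,y)\le\E\Big[\Pi_h[w]-\lambda\int_0^h\me^{-\rho t}\big(d_1(X_t)\dif t+\dif\eta_t\big)\Big].
\]
Since $w\le W$, this proves \eqref{eq:subopt}.
\end{proof}

\end{document}
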